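\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.3cm,vmargin=3.2cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Os}{O^{*}}
\newcommand{\arc}[1]{\lVert #1\rVert_{\mathrm{arc}}}
\newcommand{\tv}[1]{\lVert #1\rVert_{1}}
\newcommand{\dz}[1]{\lVert #1\rVert}

\begin{document}

\title{Computation of the distribution function of a linear mixture\\ with uniform error $1/N$ in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be a linear mixture of $m$ independent draws from a sample of size $n$. Pitschel's algorithm approximates the distribution function of $Z$ with about $mnN$ operations, and its error is $O(N^{-1/2})$ under a hypothesis on the concentration of $Z$. We give a deterministic algorithm whose error is at most $1/N$ at every point, the jumps included, with no hypothesis on the concentration. For integer data bounded by $U$ and any fixed $\delta>0$, it takes time $O((m+n+N)^{1+\delta}U^{\delta})$. For data with logarithmically many digits this is optimal up to the $\delta$ in the exponent, and it can be far less than the time needed to list the $mn$ values of the summands. For arbitrary independent summands with $S$ values in total, the same error is reached in time $(S+N)^{1+\delta}$ times a polynomial in the number of digits.
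\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62G09, 65T50, 68W25

\section{Introduction}

In a linear bootstrap method, the resampled statistic has the form $Z=\sum_{j=1}^m a_jX^{[j]}$, where the $X^{[j]}$ are drawn independently from observations $X_1,\dots,X_n$. Examples are the bootstrap of the mean and the residual bootstrap of a regression coefficient. Confidence limits are read off the distribution function $F_Z$. Simulation finds $F_Z$ within a uniform error $\varepsilon$ from about $m\varepsilon^{-2}$ random draws.

Pitschel \cite{Pit19a,Pit19b} replaced simulation by a truncated Fourier series of period $T>\max Z-\min Z$. Computing its $N$ coefficients takes $O(mnN)$ operations. The main result of \cite{Pit19b} (Theorem 2, quantified in Theorem 4) is convergence at the continuity points of $F_Z$, with error $O(\sqrt{M_2/N})$ provided that
\begin{equation}\label{eq:M2}
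\max_{z_0}P(|Z-z_0|\le T\epsilon^*)\le M_2\,\epsilon^*
\end{equation}
holds for an $\epsilon^*$ of order $(M_2N)^{-1/2}$. Thus error $\varepsilon$ is guaranteed at a cost of about $M_2\,mn\,\varepsilon^{-2}$. As noted there, $M_2$ becomes very large for samples with arithmetic regularities.

In the present text, hypothesis \eqref{eq:M2} is removed, the error is lowered to $1/N$, and the product $mnN$ in the cost is essentially replaced by the sum $m+n+N$ (Theorem~\ref{thm:main}). For instance, let $m=n$ and $\varepsilon=1/n$, with data of $O(\log n)$ digits. The cost is then $O(n^{1+\delta})$, against $M_2n^4$ for \cite{Pit19b} and $n^3$ for simulation.

A finer analysis of the same series could not achieve this. Classical estimates give better rates for continuous functions of bounded variation \cite{Cha76}, and spectral filters give high pointwise rates for discrete laws \cite{SFL24}. But the uniform error of a continuous approximation is at least half the largest jump of $F_Z$.

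Guarantees without regularity assumptions have been studied in approximate counting. Li and Shi \cite{LS13} compute one value of the distribution function of a general sum, to relative error $\varepsilon$, in deterministic polynomial time. For $n=2$ this is the problem of counting knapsack solutions. There, Jin, Park and Saha \cite{JPS26} need $\tilde O(m^{2.4}\varepsilon^{-1.4})$ operations deterministically, and Chen, Ma, Mao and Zhang \cite{CMMZ26} need $O(m+\varepsilon^{-1-\delta})$ with randomization. At the other extreme $m=2$, Fischer, Jin and Xu \cite{FJX24} approximate the point masses of the sum deterministically in almost linear time. Here both $m$ and $n$ are arbitrary, and the error is additive, as in \cite{Pit19b}.

The closest work is \cite{CMMZ26}. It writes a threshold as a sum of smooth windows at dyadic scales and periodizes them, and it separates the weights into a structured part and few exceptions. Both ideas appear below. For large $n$, however, two new obstacles arise. First, expanding the logarithm of the characteristic function produces convolution powers of the summands. The $q$-th power of a two-point law has $q+1$ atoms, whereas that of an $n$-point law can have of order $n^q$. Second, the time allowed does not even suffice to look at all products $a_jX_i$. We overcome the first obstacle by allowing errors in the Fourier coefficients which may be large but come from a measure of small discrepancy. We overcome the second by finding additive structure in the weights and in the observations separately.

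Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:inversion} reduces the task to computing approximate Fourier coefficients. Section~\ref{sec:results} states and proves the main theorem. A combinatorial lemma and the numerical details are left to the appendices.

\section{Setting and common definitions}\label{sec:setting}

Let $U\ge2$. A \emph{linear mixture} is a variable
\[
Z=\sum_{j=1}^m a_jX^{[j]},
\]
where $a_1,\dots,a_m$ and $X_1,\dots,X_n$ are integers in $[-U,U]$, repetitions allowed, and the $X^{[j]}$ are independent with the empirical law of the $X_i$. Data recorded to finitely many digits have this form after scaling. Real data are treated in Corollary~\ref{cor:real}.

A \emph{general sum} is a variable $Z=\sum_{j=1}^mY_j$ with independent $Y_j$. Each $Y_j$ is given by a list of integer values in $[-U,U]$ with their probabilities. The lists have total length $S$, and the probabilities are rational with denominators at most $SU$.

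Put $e(x)=\exp(2\pi\im x)$, $G(\nu)=\E\,e(-\nu Z)$ and $F_Z(x)=P(Z\le x)$. The distance from $x$ to $\Z$ is $\dz{x}$. For a signed measure $\rho$ on $\Tor=\R/\Z$, let $\hat\rho(k)=\int e(-kx)\,d\rho(x)$, let $\tv\rho$ be the total variation, and let $\arc\rho$ be the supremum of $|\rho(I)|$ over all arcs $I$, including $\Tor$. Fubini's theorem and integration by parts give, for smooth $f$,
\begin{equation}\label{eq:arc}
\arc{\rho*\rho'}\le\arc{\rho}\tv{\rho'},\qquad
\Big|\int f\,d\rho\Big|\le\Big(\sup|f|+\int_\Tor|f'|\Big)\arc\rho .
\end{equation}

Time is counted in operations on single digits, with random access to memory. Fix $0<\delta\le1$ and a sufficiently large constant $W_0=W_0(\delta)$. Set
\[
W=\begin{cases}W_0+m+n+N+U&\text{for a linear mixture,}\\ W_0+S+N+\lceil\log U\rceil&\text{for a general sum,}\end{cases}
\qquad K=\lceil W^\delta\rceil .
\]
The letter $C$ denotes constants depending only on $\delta$, and $\Lambda$ denotes quantities $(\log W)^C$. Both may grow from line to line, and by the choice of $W_0$ always $\Lambda\le\sqrt K$. A number is \emph{moderate} if its modulus is at most $W^C$. A rational number is \emph{short} if its numerator and denominator have modulus at most $(WU)^C$. We write $\Os(A)$ for a quantity bounded by
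\[
A\cdot K^{c}\,(\log WU)^C,\qquad\text{where $c$ is an absolute constant, independent of $\delta$.}
\]

One standard tool is used repeatedly. For $J$ points $y_l\in\Tor$, the sums
\begin{equation}\label{eq:nufft}
\sum_{l=1}^J b_l\,e(-ky_l)\quad(|k|\le M),\qquad\qquad \sum_{|k|\le M}b_k\,e(ky_l)\quad(1\le l\le J)
\end{equation}
with moderate coefficients can all be evaluated within $W^{-C}$ in time $\Os(J+M)$. Appendix~\ref{app:num} recalls the proof and accounts for rounding errors.

\section{Towards the error bound: Inversion of $G$ from several periods}\label{sec:inversion}

The algorithm of \cite{Pit19b} uses the values $G(k/T)$ for one period $T$. We use several periods, which may be much smaller than the range of $Z$, and need the values only in a weak sense.

Let $T>0$ be a short rational and $M$ a moderate positive integer. A \emph{$(T,M)$-table} for $Z$ is a list $(\tilde g_k)_{|k|\le M}$ for which there is a signed measure $\rho$ on $\Tor$ with
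\begin{equation}\label{eq:table}
|\tilde g_k-G(k/T)-\hat\rho(k)|\le\frac1M\quad(|k|\le M),\qquad \tv\rho\le2,\qquad\arc\rho\le\frac1M .
\end{equation}
The measure $\rho$ need not be known.

The next proof uses dyadic windows as in \cite[Section 4]{CMMZ26}. In place of a random period it builds periods from small primes, one factor at a time, a device from the deterministic hashing of Chan and Lewenstein \cite{CL15}.

\begin{lemma}\label{lem:inv}
Let $Z$ be any integer-valued variable with $|Z|\le R$, where $R$ is a short positive integer, and let $N$ be moderate. With time $\Os(N)$ and $\Os(1)$ requests for tables, each with $M=\Os(N)$, one can find integers $z_1,\dots,z_N\in[-R,R]$ such that
\[
\sup_{x\in\R}\Big|\frac1N\#\{i:z_i\le x\}-F_Z(x)\Big|\le\frac3{4N}.
\]
\end{lemma}

\begin{proof}
Put $L=2\lceil\log_2(RNW)\rceil$ and $\eta=1/(NL^2)$. The $O$-constants in this proof are absolute. Steps 1 to 3 evaluate $F_Z$ within $1/(4N)$ at any $N$ given integers $x\in[-R,R]$.

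\emph{Step 1: scales.} Let $\Phi$ be the standard normal distribution function, and put
\[
\psi(u)=\Phi(u)-\Phi(u/2),\qquad \chi(u)=\exp(-u^2/8),
\]
so that $|\psi|\le\chi$. The number $u=x+\frac12-Z$ satisfies $\frac12\le|u|\le3R$. Hence $\Phi(2^Lu)=1_{Z\le x}+O(\eta)$ and $\Phi(2^{-L}u)=\frac12+O(\eta)$. Telescoping gives
\begin{equation}\label{eq:tele}
F_Z(x)=\frac12+\sum_{\ell=-L}^{L-1}\E\,\psi\Big(\frac{x+\frac12-Z}{2^\ell}\Big)+O(\eta).
\end{equation}
It suffices to find each term within $O(\eta)$, because $O(L\eta)\le1/(4N)$ for large $W$. Fix $h=2^\ell$ and write $V_x=(x+\frac12-Z)/h$.

\emph{Step 2: periodization.} Let $q$ be a moderate positive integer, $T=qh$ and $f\in\{\psi,\chi\}$. With $\hat f(\nu)=\int f(u)e(-\nu u)\,du$, Poisson summation gives
\begin{equation}\label{eq:H}
H_q^f(x):=\sum_{l\in q\Z}\E f(V_x+l)=\frac1q\sum_{k\in\Z}\hat f(k/q)\,G(k/T)\,e\big(k(x+\tfrac12)/T\big).
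\end{equation}
Take a $(T,M)$-table with $M=qL+NL^2$. Replacing $G(k/T)$ by $G(k/T)+\hat\rho(k)$ in \eqref{eq:H} adds the $\rho$-integral of
\[
y\longmapsto\sum_{l\in q\Z}f\big((x+\tfrac12)/h-qy+l\big).
\]
This function on $\Tor$ has supremum and variation $O(1)$, so the change is $O(\eta)$ by \eqref{eq:arc}. Since $\hat f(\nu)=O(\exp(-\nu^2))$, dropping the terms with $|k|>M$ and then passing to $\tilde g_k$ costs another $O(\eta)$. Thus one table and \eqref{eq:nufft} yield $H_q^f$ within $O(\eta)$ at all given points.

Define
\[
A_q(x)=\sum_{l\in q\Z,\ 0<|l|\le4^L}\E\,\chi(V_x+l).
\]
Then $0\le A_q(x)\le A_1(x)=O(1)$. As $|V_x|\le 4^L/2$, the terms of \eqref{eq:H} with $|l|>4^L$ contribute $O(\eta)$. Therefore
\begin{equation}\label{eq:alias}
|H_q^\psi(x)-\E\,\psi(V_x)|\le A_q(x)+O(\eta),\qquad
H_q^\chi(x)=\E\,\chi(V_x)+A_q(x)+O(\eta).
\end{equation}
By the first relation we need a $q$ with $A_q(x)=O(\eta)$. The second lets us compare candidates, although $A_q(x)$ itself is unknown.

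\emph{Step 3: choice of the periods.} Let $\mathcal P$ consist of the first $4LK$ primes. Consider a group of points $x$ sharing a modulus $q$. Initially all points form one group, with $q=1$. A nonzero integer of modulus at most $4^L$ has at most $2L$ prime divisors, so
\[
\sum_{p\in\mathcal P}A_{qp}(x)\le2L\,A_q(x).
\]
Hence at least half of the $p\in\mathcal P$ satisfy $A_{qp}(x)\le A_q(x)/K$. Compute $H^\chi_{qp}(x)$ for all $p\in\mathcal P$, and call the $2LK$ primes with the smallest computed values \emph{good} for $x$. By \eqref{eq:alias}, every good prime satisfies
\begin{equation}\label{eq:contract}
A_{qp}(x)\le A_q(x)/K+O(\eta).
\end{equation}
By averaging, some prime $p$ is good for at least half of the group. Give these points the modulus $qp$, and repeat with the remaining points. The group splits into at most $1+\log_2N$ new groups.

Perform $t$ rounds of such splitting, where $t$ is least with $K^t\ge1/\eta$. Since $1/\eta$ is moderate, $t\le C$. By \eqref{eq:contract}, every point ends with $A_q(x)=O(\eta)$. At most $\Lambda$ groups occur, so $\Os(1)$ tables are requested. Each prime is $O(KL\log(KL))$, so every modulus is at most $K\eta^{-1}(\log WU)^C$. This is moderate and $\Os(N)$. One further table for each final group gives $\E\,\psi(V_x)$ within $O(\eta)$.

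\emph{Step 4: quantiles.} Run bisections for the $N$ levels $y_i=(i-\frac12)/N$ simultaneously, starting from the endpoints $-R-1$ and $R$. After $O(L)$ applications of Steps 1 to 3 we have integers $z_i\in[-R,R]$ with
\[
F_Z(z_i-1)\le y_i+\tfrac1{4N},\qquad F_Z(z_i)\ge y_i-\tfrac1{4N}.
\]
For real $x$ it follows that $z_i\le x$ if $y_i<F_Z(x)-\frac1{4N}$, and that $z_i>x$ if $y_i>F_Z(x)+\frac1{4N}$. Counting the levels bounds the error by $\frac1{4N}+\frac1{2N}$.
\end{proof}

As a first application, low convolution powers can be compressed without being written out.

\begin{lemma}\label{lem:power}
Let $\sigma$ be a nonnegative measure on $\Tor$ of mass $\lambda\in(0,1]$, given by $J$ atoms at multiples of $1/Q$, where $Q$ is a short integer. Let $2\le q\le C$ and let $N'$ be moderate. In time $\Os(J+N')$ one can find a nonnegative measure $\tau$ of mass $\lambda^q$, with at most $N'$ atoms, such that $\arc{\tau-\sigma^{*q}}\le C\lambda^q/N'$.
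\end{lemma}

\begin{proof}
Regard $\sigma/\lambda$ as a law on $\{0,\dots,Q-1\}$, and apply Lemma~\ref{lem:inv} to the sum of $q$ independent copies, with $R=qQ$. A table with $\rho=0$ is obtained in time $\Os(J+M)$ by evaluating \eqref{eq:nufft} and taking $q$-th powers. Put mass $\lambda^q/N'$ at each point $z_i/Q$ modulo $1$. The preimage of an arc in $[-R,R]$ consists of at most $2q+1$ intervals, which gives the bound.
\end{proof}

\section{Results at finite $N$}\label{sec:results}

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a deterministic algorithm which, given a linear mixture or a general sum $Z$ and an integer $N\ge1$, returns integers $z_1,\dots,z_N$ whose empirical distribution function $\hat F$ satisfies
\[
\sup_{x\in\R}|\hat F(x)-F_Z(x)|\le\frac1N .
\]
With $C$ depending only on $\delta$, its running time is at most
\begin{enumerate}
\item[(i)] $C\,(m+n+N)^{1+\delta}\,U^\delta$ for a linear mixture,
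\item[(ii)] $C\,(S+N)^{1+\delta}\,(\log_2 U)^C$ for a general sum.
\end{enumerate}
\end{theorem}

\begin{remark}
A linear mixture is also a general sum, with $S=mn$ and $U^2$ in place of $U$. So (ii) covers mixtures whose data have very many digits.
\end{remark}

\begin{remark}
The bound (i) cannot be lowered below the order $m+n+N$. If all atoms of $Z$ have mass at most $1/N$, a step function within $1/N$ of $F_Z$ has jumps of size at most $3/N$, hence at least $(N-2)/3$ jumps. Further, let $n\ge2$ and $N\ge7$. If all weights vanish and the sample is split as evenly as possible between $0$ and $1$, then changing any one weight to $1$ moves $F_Z$ by at least $1/3$. So all weights must be read. The input $a=(1,0,\dots,0)$, $X_i\equiv0$ shows likewise that half of the observations must be read.
\end{remark}

By Lemma~\ref{lem:inv}, the task is to produce tables. Section~\ref{sec:split} does this for summands that have been split in a suitable way, and Section~\ref{sec:proof} constructs the splitting.

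\subsection{Computing a table from a splitting}\label{sec:split}

Let $\mu_1,\dots,\mu_m$ be probability measures on the multiples of $1/Q$ in $\Tor$, with $Q$ short, and let $\mu$ be their convolution. For moderate $M$, let $D$ be the least integer with $K^{D-1}\ge mM$. Then $D\le C$. A \emph{splitting} consists of
\begin{itemize}
\item decompositions $\mu_j=\sigma_j+\beta_j$ into nonnegative measures, where $\sigma_j$ is listed explicitly and has mass $\lambda_j$,
\item a set $\Gamma\subset\{-M,\dots,M\}$ and vectors $\theta(k)\in[-\frac12,\frac12]^d$ for $k\in\Gamma$, where $d\le\Lambda$,
\item polynomials $P_j$ in $d$ variables, of degree at most $D$ and with moderate coefficients,
\end{itemize}
such that
\begin{enumerate}
\item[(a)] $|\hat\mu(k)|\le1/(6M)$ if $|k|\le M$ and $k\notin\Gamma$,
\item[(b)] $\sum_j\lambda_j\le K^6$,
\item[(c)] $|\hat\beta_j(k)-(1-\lambda_j)|\le K^{-1}$ and $|\hat\beta_j(k)-P_j(\theta(k))|\le K^{-D}$ for all $j$ and all $k\in\Gamma$.
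\end{enumerate}
The $\beta_j$ need not be listed.

Turning a long product into power sums by taking logarithms is familiar; see \cite{JW19,CMMZ26}. The point of the next lemma is that the powers may be replaced by the compressions of Lemma~\ref{lem:power}, at accuracies whose total cost is almost linear.

\begin{lemma}\label{lem:eval}
Suppose a splitting is given in which the $\sigma_j$ have at most $J$ atoms in total, and suppose any single $\mu_j$ can be listed in time $\Os(J)$. Then in time $\Os(m+J+M)$ one can compute numbers $\tilde g_k$ such that
\[
|\tilde g_k-\hat\mu(k)-\hat\rho(k)|\le\frac1{2M}\qquad(|k|\le M)
\]
for some signed measure $\rho$ with $\tv\rho\le2$ and $\arc\rho\le1/M$.
\end{lemma}

\begin{proof}
Call $j$ \emph{heavy} if $\lambda_j>K^{-7}$, and \emph{light} otherwise. By (b) there are at most $K^{13}$ heavy indices. For these, compute all $\hat\mu_j(k)$ directly by \eqref{eq:nufft}.

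For light $j$ put $\tau_{j0}=\delta_0$, the unit mass at $0$, and $\tau_{j1}=\sigma_j$. For $2\le q\le D$, let $\tau_{jq}$ be the approximation to $\sigma_j^{*q}$ from Lemma~\ref{lem:power}, with $N_j=\lceil\lambda_jK^7M\rceil\le M$ atoms. (It is zero if $\lambda_j=0$.) Since $\sum_jN_j\le m+K^{13}M$, all these measures are found in time $\Os(m+J+M)$. They satisfy
\begin{equation}\label{eq:tau}
\tv{\tau_{jq}-\sigma_j^{*q}}\le2\lambda_j^2\le\frac{2\lambda_j}{K^7},\qquad
\arc{\tau_{jq}-\sigma_j^{*q}}\le\frac{C\lambda_j}{K^7M}.
\end{equation}

Let $\sum_{1\le p+q\le D}\gamma_{pq}b^ps^q$ be the Taylor polynomial of degree $D$ of $\log(1+b+s)$. For the analysis only, define the signed measure
\[
\Delta=\sum_{j\text{ light}}\ \sum_{p,q}\gamma_{pq}\,(\beta_j-\delta_0)^{*p}*(\tau_{jq}-\sigma_j^{*q}).
\]
By \eqref{eq:arc}, \eqref{eq:tau} and (b),
\[
\tv\Delta\le C/K\le1,\qquad\arc\Delta\le C/(KM)\le1/(2M).
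\]
Hence $\rho=\mu*\sum_{l\ge1}\Delta^{*l}/l!$ has $\tv\rho\le2$ and $\arc\rho\le1/M$, and
\begin{equation}\label{eq:rho}
\hat\mu(k)+\hat\rho(k)=\hat\mu(k)\exp\hat\Delta(k).
\end{equation}

For $k\notin\Gamma$ put $\tilde g_k=0$. By (a), the right side of \eqref{eq:rho} then has modulus at most $3/(6M)$, as required. For $k\in\Gamma$ put
\begin{equation}\label{eq:B}
B(k)=\sum_{j\text{ light}}\ \sum_{p,q}\gamma_{pq}\,\big(P_j(\theta(k))-1\big)^p\,\hat\tau_{jq}(k),
\qquad \tilde g_k=\exp(B(k))\prod_{j\text{ heavy}}\hat\mu_j(k).
\end{equation}
For light $j$, (c) gives $|\hat\beta_j(k)-1|\le2/K$, and $|\hat\sigma_j(k)|\le1/K$. So the Taylor polynomial at $b=\hat\beta_j(k)-1$, $s=\hat\sigma_j(k)$ is within $CK^{-D}$ of $\log\hat\mu_j(k)$. Replacing $P_j(\theta(k))$ by $\hat\beta_j(k)$ in \eqref{eq:B} also costs at most $CK^{-D}$ for each $j$. Consequently
\[
\Big|B(k)-\sum_{j\text{ light}}\log\hat\mu_j(k)-\hat\Delta(k)\Big|\le CmK^{-D}\le\frac{C}{KM}.
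\]
The quantity \eqref{eq:rho} has modulus at most $3$, so $\tilde g_k$ is within $1/(2M)$ of it.

It remains to evaluate $B$ on $\Gamma$. Expand the polynomials $(P_j-1)^p$. Only $(d+1)^{D^2}\le\Lambda$ different monomials can occur. The factor multiplying a given monomial in \eqref{eq:B} is the Fourier transform of an explicit linear combination of the $\tau_{jq}$. This combination has $\Os(m+J+M)$ atoms, so one evaluation of \eqref{eq:nufft} for each monomial suffices.
\end{proof}

\subsection{Construction of the splitting and proof of the theorem}\label{sec:proof}

The following lemma, proved in Appendix~\ref{app:basis}, expresses any list of moderate integers through very few generators. By \eqref{eq:basis}, a generator used by much of the list has a small phase whenever the list as a whole has small phases.

\begin{lemma}\label{lem:basis}
Let $y_1,\dots,y_J$ be integers and $w_1,\dots,w_J$ positive rationals. Suppose that $J$, the $y_i$, the $w_i$ and a common denominator of the $w_i$ are moderate. The following can be found in time $\Os(J)$.
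\begin{enumerate}
\item[(i)] Integers $g_1,\dots,g_d$ and $c_{ir}$, with $d\le\Lambda$, $|c_{ir}|\le\Lambda$ and $y_i=\sum_rc_{ir}g_r$, such that the \emph{loads} $u_r=\sum_{i:\,c_{ir}\ne0}w_i$ satisfy
\begin{equation}\label{eq:basis}
\sum_ru_r\dz{\nu g_r}^2\le\Lambda\sum_iw_i\dz{\nu y_i}^2\qquad\text{for all }\nu\in\R.
\end{equation}
\item[(ii)] If $\sum_iw_i=1$, a \emph{centre} $y_*\in\{y_1,\dots,y_J\}$ such that
\[
\Big|\sum_iw_i\,e(\nu y_i)\Big|\le\exp\Big(-\frac1\Lambda\sum_iw_i\dz{\nu(y_i-y_*)}^2\Big)\qquad\text{for all }\nu\in\R.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Subtract from the sample a centre given by Lemma~\ref{lem:basis}(ii). This shifts $Z$ by a known integer, and afterwards
\begin{equation}\label{eq:decay}
|G(\nu)|\le\exp\Big(-\frac1{\Lambda n}\sum_{j,i}\dz{\nu a_jX_i}^2\Big).
\end{equation}
Apply Lemma~\ref{lem:basis}(i) to the $a_j$ with $w_j=1$, and to the $X_i$ with $w_i=1/n$. This gives
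\[
a_j=\sum_rc_{jr}g_r\quad\text{with loads }u_r,\qquad X_i=\sum_sc'_{is}g'_s\quad\text{with loads }u'_s .
\]
Suppose a $(T,M)$-table is requested. Let $\mu_j$ be the law of $a_jX^{[j]}/T$ modulo $1$, so that $\hat\mu(k)=G(k/T)$. We construct a splitting, with $Q$ the numerator of $T$.

\emph{The frequencies.} Let $\theta_{rs}(k)\in(-\frac12,\frac12]$ be congruent to $kg_rg'_s/T$ modulo $1$. Put
\[
\Psi(k)=\sum_{r,s}u_ru'_s\,\theta_{rs}(k)^2,\qquad\Gamma=\{k:|k|\le M,\ \Psi(k)\le K\}.
\]
There are at most $\Lambda$ pairs $(r,s)$, so all this is computed in time $\Os(M)$. Use \eqref{eq:basis} first for the weights and then for the observations. With $\nu=k/T$,
\[
\Psi(k)\le\Lambda\sum_su'_s\sum_j\dz{\nu a_jg'_s}^2\le\frac{\Lambda^2}n\sum_{j,i}\dz{\nu a_jX_i}^2 .
\]
For $k\notin\Gamma$, \eqref{eq:decay} therefore gives $|G(k/T)|\le\exp(-K/\Lambda)\le1/(6M)$. This is (a).

\emph{The rare atoms.} Say that the pair $(j,i)$ \emph{uses} $(r,s)$ if $c_{jr}c'_{is}\ne0$. Call $(j,i)$ \emph{rare} if it uses some $(r,s)$ with $u_ru'_s<K^5$. Let $\sigma_j$ put mass $1/n$ at $a_jX_i/T$ for each rare pair $(j,i)$, and let $\beta_j=\mu_j-\sigma_j$. Exactly $nu_ru'_s$ pairs use $(r,s)$. So there are at most $\Lambda nK^5\le nK^6$ rare pairs, which gives (b).

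To list them, let $u(j)$ be the least load of a generator occurring in $a_j$, and $u'(i)$ the least load of a generator occurring in $X_i$, with $\min\emptyset=\infty$. Then $(j,i)$ is rare exactly when $u(j)u'(i)<K^5$. Sort the observations by $u'(i)$. For each $j$ the rare indices form an initial segment, which is found by bisection. Thus the $\sigma_j$ are listed in total time $\Os(m+n)$.

\emph{The other atoms.} Consider the linear form
\[
\ell_{ji}(\theta)=\sum_{s}c'_{is}\sum_rc_{jr}\theta_{rs},
\]
for which $\ell_{ji}(\theta(k))\equiv ka_jX_i/T$ modulo $1$. Let $k\in\Gamma$ and let $(j,i)$ not be rare. Every $(r,s)$ that it uses has $\theta_{rs}(k)^2\le K/K^5$. Hence
\[
|2\pi\ell_{ji}(\theta(k))|\le\Lambda K^{-2}\le K^{-1}.
\]
Both parts of (c) follow, with
\[
P_j(\theta)=\frac1n\sum_{i:\ (j,i)\text{ not rare}}\ \sum_{l=0}^D\frac{(-2\pi\im\,\ell_{ji}(\theta))^l}{l!}.
\]
The observations enter $P_j$ only through the sums of the products $c'_{is_1}\cdots c'_{is_l}$, $0\le l\le D$, over a final segment of the sorted sample. There are at most $\Lambda$ such products. Their sums over all final segments are tabulated in time $\Os(n)$, and each $P_j$ is then formed in time $\Os(1)$.

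Lemma~\ref{lem:eval}, with $J=nK^6$, now yields the table in time $\Os(m+n+M)$. By Lemma~\ref{lem:inv} the total time is
\[
\Os(m+n+N)\le C\,(m+n+N)\,W^{(c+1)\delta}.
\]
Since $c$ is absolute and $W\le C(m+n+N)U$, replacing $\delta$ by $\delta/(c+1)$ proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Round all probabilities down to multiples of $1/(4SN)$, give the missing mass of each summand to one of its values, and discard values of probability zero. This changes $F_Z$ by at most $1/(4N)$, which Lemma~\ref{lem:inv} leaves room for.

The values need not be moderate, so we shorten them once a $(T,M)$-table is requested. Put $Q=13mM^2$, and let $Y'_j\in\{0,\dots,Q-1\}$ be the residue of $\lfloor QY_j/T\rfloor$ modulo $Q$. For $|k|\le M$,
\begin{equation}\label{eq:round}
\Big|G(k/T)-\prod_j\E\,e(-kY'_j/Q)\Big|\le\frac{2\pi mM}Q\le\frac1{2M}.
\end{equation}
Choose a centre $y_{*j}$ for each $Y'_j$, and let $\mu_j$ be the law of $(Y'_j-y_{*j})/Q$ modulo $1$. Pool the at most $S$ centred values $y_{ji}$, with their probabilities $w_{ji}$, into one list. Lemma~\ref{lem:basis}(i) gives $y_{ji}=\sum_rc_{jir}g_r$, with loads $u_r$.

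Let $\theta_r(k)\in(-\frac12,\frac12]$ be congruent to $kg_r/Q$, and let $\Gamma$ be the set of $|k|\le M$ with $\sum_ru_r\theta_r(k)^2\le K$. The two parts of Lemma~\ref{lem:basis} give $|\hat\mu(k)|\le\exp(-K/\Lambda)$ outside $\Gamma$, which is (a).

Let $\sigma_j$ consist of the atoms of $\mu_j$ whose representation uses a generator of load below $K^5$. Their total mass is at most $\Lambda K^5$, which gives (b). For every other atom, the form $\ell_{ji}(\theta)=\sum_rc_{jir}\theta_r$ satisfies $|2\pi\ell_{ji}(\theta(k))|\le1/K$ on $\Gamma$. So (c) holds with
\[
P_j(\theta)=\sum_iw_{ji}\sum_{l=0}^D\frac{(-2\pi\im\,\ell_{ji}(\theta))^l}{l!},
\]
where $i$ runs over these other atoms. The splitting is found in time $\Os(S+M)$.

Apply Lemma~\ref{lem:eval} with $J=S$, and multiply its output by $e(-k\sum_jy_{*j}/Q)$. This undoes the centring and rotates $\rho$, leaving both norms of $\rho$ unchanged. By \eqref{eq:round} the result is a $(T,M)$-table. Lemma~\ref{lem:inv} gives total time $\Os(S+N)$, and (ii) follows on replacing $\delta$ by $\delta/(c+1)$.
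\end{proof}

\subsection{Real-valued data}

\begin{corollary}\label{cor:real}
Let the $a_j$ and $X_i$ be real, with $T_Z=\max Z-\min Z>0$, and let $0<\epsilon^*<1$. After rescaling and rounding the input, time $C(m+n+N)^{1+\delta}(\epsilon^*)^{-\delta}$ suffices to compute a step function $\hat F$ with
\[
F_Z(x-\epsilon^*T_Z)-\frac1N\le\hat F(x)\le F_Z(x+\epsilon^*T_Z)+\frac1N\qquad(x\in\R).
\]
In particular, if \eqref{eq:M2} holds at $\epsilon^*$, then $\sup_x|\hat F(x)-F_Z(x)|\le M_2\epsilon^*+1/N$.
\end{corollary}

\begin{proof}
By an affine change we may assume $\min X_i=0$, $\max X_i=1$ and $\sum|a_j|=1$, so that $T_Z=1$. Round all data to the nearest multiple of $1/U$, where $U=\lceil(m+1)/\epsilon^*\rceil$. Every realization of $Z$ moves by at most $(m+1)/U\le\epsilon^*$. Apply Theorem~\ref{thm:main}(i), with $\delta/2$, to the rounded data multiplied by $U$.
\end{proof}

At the same $\epsilon^*$, the bound in the proof of \cite[Theorem 4]{Pit19b} is $M_2\epsilon^*+2/(\pi N\epsilon^*)$. To reach error $\varepsilon$, both bounds use \eqref{eq:M2} at $\epsilon^*=\varepsilon/(2M_2)$. Under this common hypothesis the cost falls from the order $M_2\,mn\,\varepsilon^{-2}$ to the order $M_2^\delta\,(m+n+\varepsilon^{-1})^{1+2\delta}$.

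\section{Conclusion}

The complete distribution function of a linear mixture can be computed deterministically, with uniform error $1/N$ and without a concentration hypothesis. For data with logarithmically many digits, the time is almost linear in the combined size of input and output. The result is asymptotic: the constants grow quickly as $\delta$ decreases, and no claim is made about practical sample sizes. Two questions remain open. One is whether the factor $U^\delta$ in Theorem~\ref{thm:main}(i) can be replaced by a power of $\log U$, as it is in (ii). The other is whether the factor $(m+n+N)^\delta$ can be replaced by a power of a logarithm.

\appendix

\section{Combinatorial background: proof of Lemma~\ref{lem:basis}}\label{app:basis}

\subsection{Overview}

The use of signed sums of few generators in the study of sums of independent variables goes back to Arak (see \cite{AZ88}) and to inverse Littlewood--Offord theory \cite{TV09}. Short relations yield inequalities like \eqref{eq:basis} in the sparsification of Cayley graphs \cite{BKLM25}. Here we need explicit representations, control of the loads, and a deterministic construction in almost linear time. Step 1 eliminates blocks of digits, in the spirit of \cite{BKW03}. Step 2 removes spanning sets one after another, as \cite{NI92} does with spanning forests. Step 3 is the usual merge-and-reduce scheme.

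For the sake of part (ii), we prove (i) for vectors $y_i\in\Z^2$ with moderate coordinates. The function $\dz{\nu y}$ is replaced by $p(y)=\dz{\langle\xi,y\rangle}$, with $\xi\in\R^2$ arbitrary. The construction does not depend on $\xi$, and we use only that $p(\sum c_ly_l)\le\sum|c_l|\,p(y_l)$ for integers $c_l$. Equal vectors at different positions of a list count as different elements.

\subsection{The generators}

\emph{Step 1: a spanning sublist.} We claim that in any nonempty list $Y$ one can find, in time $\Os(|Y|)$, a nonempty sublist of length at most $\Lambda$ which \emph{spans} $Y$. By this we mean that every element of $Y$ is given as an integer combination of the sublist, with coefficients of total modulus at most $\Lambda$.

Let $R\ge1$ bound all coordinates in modulus. Put $\bar y=\lfloor Ky/R\rfloor\in[-K,K]^2$, rounding each coordinate. Scan the list, and keep $y$ if $\bar y$ is not a $\{0,\pm1\}$-combination of the rounded vectors kept so far. If $l$ elements are kept, their rounded vectors have distinct subset sums. Otherwise the last vector in the symmetric difference of two subsets with equal sums would not have been kept. Hence $2^l\le(2lK+1)^2$, and $l=O(\log K)$. The tests use an array of $O(l^2K^2)$ entries, which stores one combination for each representable vector and is updated whenever an element is kept.

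Each $\bar y$ is now a known $\{0,\pm1\}$-combination of kept rounded vectors. Subtract from $y$ the same combination of the unrounded vectors. The remainder is an integer vector with coordinates of modulus at most $(l+1)R/K\le R/\sqrt K$. Repeat the procedure on the list of remainders. After at most $C$ rounds all remainders vanish.

Mark an original element if it, or one of its remainders, was kept in some round. At most $\Lambda$ elements are marked. By induction, the remainder of $y$ after $t$ rounds is $y$ minus an integer combination of marked elements, with coefficients of total modulus at most $(O(\log K))^t$. So the marked elements span $Y$. If none was marked, mark an arbitrary one.

\emph{Step 2: a block.} Consider a list $Y$ of at most $K$ elements, with weights in $[w,2w)$. Use Step 1 to remove a spanning sublist $Y_1$, then a spanning sublist $Y_2$ of what is left, and so on until nothing is left. For $2^t\le l<2^{t+1}$, represent the elements of $Y_l$ through $Y_{2^t}$. The generators are thus the elements of $Y_1,Y_2,Y_4,\dots$, and there are at most $\Lambda$ of them. The time is $\Os(1)$.

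A generator $g\in Y_{2^t}$ has load $u_g\le2^t\Lambda w$. For every $l\le2^t$ it belongs to the list spanned by $Y_l$, so $p(g)^2\le\Lambda\sum_{y\in Y_l}p(y)^2$. Adding these inequalities over the disjoint lists $Y_1,\dots,Y_{2^t}$ gives
\[
2^tp(g)^2\le\Lambda\sum_{y\in Y}p(y)^2 .
\]
It follows that $\sum_gu_gp(g)^2\le\Lambda\sum_{y\in Y}w_yp(y)^2$, which is (i) for the block.

\emph{Step 3: the whole list.} Sort the list into at most $C\log W$ classes by the dyadic size of the weights. Cut the classes into blocks of length at most $K$, giving at most $J/K+C\log W$ blocks. Apply Step 2 to every block. Form a new list from all generators of positive load, with the loads as weights. It has length at most $\Lambda(1+J/K)$. Its total weight and its weighted sum of $p^2$ are at most $\Lambda$ times the old ones. Its vectors come from the old list, and its weights have the same denominator, so the step can be repeated.

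After at most $C$ repetitions, at most $\Lambda$ generators remain. Composing the representations gives coefficients of modulus at most $\Lambda$. If $y_i$ has a nonzero coefficient at a final generator $g$, then some chain of nonzero coefficients leads from $y_i$ to $g$. So $w_i$ is counted at least once in the weight carried by $g$. The load of $g$ is therefore at most that weight, and (i) follows. The total time is $\Os(J)$.

\subsection{The centre}

Apply (i) to the vectors $(y_i,1)$, obtaining $d$ generators. The elements that use a generator of load below $1/(2d)$ have total weight below $1/2$. Let $(y_*,1)$ be any other element. Its representation and (i) give, for every $\xi$,
\[
p(y_*,1)^2\le\Lambda\sum_iw_i\,p(y_i,1)^2 .
\]
Given $\nu$, write $\varphi=\sum_iw_ie(\nu y_i)=|\varphi|\,e(\zeta)$ and take $\xi=(\nu,-\zeta)$. Since $1-\cos2\pi x\ge8\dz x^2$,
\[
1-|\varphi|=\sum_iw_i\big(1-\cos2\pi(\nu y_i-\zeta)\big)\ge8\sum_iw_i\,p(y_i,1)^2 .
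\]
Finally, $\dz{\nu(y_i-y_*)}\le p(y_i,1)+p(y_*,1)$. Hence $\sum_iw_i\dz{\nu(y_i-y_*)}^2\le\Lambda(1-|\varphi|)$, and (ii) follows from $|\varphi|\le\exp(|\varphi|-1)$. \qed

\section{Fourier sums and working precision}\label{app:num}

Fast evaluation of \eqref{eq:nufft} is due to Dutt and Rokhlin \cite{DR93}; the following variant is that of \cite{AD96}. Take a power of two $M'\in[8M,16M)$, and write $y_l=(n_l+t_l)/M'$ with $n_l\in\Z$ and $|t_l|\le\frac12$. Then
\[
e(ky_l)=e(kn_l/M')\sum_{s\ge0}\frac{(2\pi\im k/M')^s}{s!}\,t_l^s .
\]
Since $|2\pi kt_l/M'|<\frac12$, the first $C\log W$ terms give the required accuracy. For each $s$, either family of sums in \eqref{eq:nufft} reduces to one fast Fourier transform of length $M'$ and $O(J+M)$ further arithmetic operations.

In the algorithm, the positions and masses of listed atoms, the generators, the loads, the vectors $\theta(k)$ and the tests defining $\Gamma$ and the rare atoms involve only short rationals. They are handled exactly. All other quantities are of moderate size and are needed only to absolute accuracy $W^{-C}$. They arise from Fourier transforms, from sums of moderately many terms, from products of at most $C$ factors, from products of moderately many factors of modulus at most $1$, and from exponentials of numbers whose real part is bounded above. Fixed-point arithmetic with $C\log(WU)$ digits therefore suffices. The comparisons of approximate values in Lemma~\ref{lem:inv} were analysed with errors allowed. Each arithmetic operation or exponential costs $(\log WU)^C$ digit operations, which is absorbed in $\Os$.

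\end{document}
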